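# Sharp noise thresholds for instrumental variables with a quantum common cause

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum common cause can violate instrumental inequalities and causal bounds, so that a classical account of the experiment needs an imperfect instrument. We determine how imperfect it has to be. For a state mixed at visibility $v$ with the product of its marginals, the largest fraction of runs in which the instrument must depend on the confounder is exactly $\max\{0,2v-1\}$. The supremum is over all states, dimensions and finite alphabets. At visibility $1/2$ every classical causal bound is therefore valid, even for states with arbitrarily large Bell violations. For two-qubit Werner states and a binary outcome, the exact threshold is $1/\sqrt2$, which lies strictly above the Bell threshold. Finally, we prove a dichotomy. A state either respects every classical causal bound, or it can generate data that pass all instrumental tests and identify an average causal effect of $+1$ when the true effect is zero, or arbitrarily close to $-1$.

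## I. Introduction

A correlation between a treatment $A$ and an outcome $B$ may come from a causal influence or from a latent common cause $\Lambda$. When one cannot intervene on $A$, an instrumental variable $X$ helps to separate the two explanations [1]. If $X$ is independent of $\Lambda$ and affects $B$ only through $A$, the observed data bound the causal effect [2]. The same assumptions imply instrumental inequalities, which can be used to test them [3,4].

Both conclusions presuppose that the common cause is classical. Entangled states violate instrumental inequalities [5,6]. They also violate causal bounds in experiments where no such inequality fails [7–9]. Miklin, Gachechiladze, Moreno and Chaves [10] proposed to measure the robustness of these violations by the dependence between $X$ and $\Lambda$ that a classical model needs in order to imitate them. They computed it for particular inequalities with binary $A$ and $B$.

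A calculation for one inequality leaves open whether a better test exists. How much noise and measurement dependence can the best instrumental test withstand? Can every Bell-nonlocal state be detected by one? And how wrong can classical causal inference be when all tests are passed?

Here we answer these questions without bounding the number of values of the variables. Theorem 1 gives the exact trade-off between noise and dependence. Theorem 2 gives the exact noise threshold of the two-qubit Werner state for binary outcomes. Each of them exhibits Bell-nonlocal states that the corresponding instrumental experiments cannot detect. Theorem 3 shows that any detectable state can make classical inference maximally wrong.

The closest earlier work is by Van Himbeeck *et al.* [6]. They converted Bell inequalities into instrumental ones when Alice has two outcomes and Bob has two settings. Our results show that no general conversion can preserve the set of states that give a violation. In the other direction, Bell-local models such as those of Ref. [11] also simulate instrumental experiments. For noisy maximally entangled states, however, such models exist only up to a visibility that tends to zero with the dimension [12,13].

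Two related communication models should be distinguished from ours. If Bob keeps a free input, sending him Alice's outcome does not explain the nonlocality of a state under arbitrary binary measurements by Alice [14]. The constants $2/3$ and $1/\sqrt2$ of Theorem 2 also occur in Ref. [15], for steering models assisted by a hidden one-bit message. In the instrumental scenario Bob has no free input, and the message is part of the data.

Section II sets up the models and recalls a criterion for classicality. Section III contains the two threshold theorems, Sec. IV treats causal bounds, and Sec. V lists what remains open.

**Notations:** All observed variables take finitely many values, and $p(x)>0$ for every $x$. We write $q(b|a)=p(b|\mathrm{do}(a))$ and $p(a,S|x)=\sum_{b\in S}p(a,b|x)$. The devices that produce $A$ and $B$ are called Alice and Bob.

## II. Imperfect instruments, quantum common causes and a covering criterion

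A classical model with a possibly imperfect instrument has the form

$$
p(a,b|x)=\sum_\lambda p(\lambda|x)\,p(a|x,\lambda)\,p(b|a,\lambda),\qquad
q(b|a)=\sum_\lambda p(\lambda)\,p(b|a,\lambda). \tag{1}
$$

The instrument is *perfect* if $p(\lambda|x)=p(\lambda)$. We call the data $p$, or the pair $(p,q)$, *classical* if it has a model with a perfect instrument. Thus $p$ is classical exactly when it satisfies all instrumental inequalities. If $(p,q)$ is classical, all classical causal bounds hold as well.

We quantify measurement dependence by

$$
\varepsilon_{X:\Lambda}=1-\sum_\lambda\min_x p(\lambda|x). \tag{2}
$$

This is the least $\varepsilon$ for which $p(\lambda|x)=(1-\varepsilon)\mu(\lambda)+\varepsilon\nu_x(\lambda)$ with distributions $\mu$ and $\nu_x$. It is the fraction of runs in which independence fails.

Reference [10] uses $\mathcal M_{X:\Lambda}=\sum_{x,\lambda}|p(x,\lambda)-p(x)p(\lambda)|$. One always has $\mathcal M_{X:\Lambda}\le2\varepsilon_{X:\Lambda}$. For a binary instrument the two measures are proportional:

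$$
\mathcal M_{X:\Lambda}=4\,p(X=0)\,p(X=1)\,\varepsilon_{X:\Lambda}.
$$

Let $\varepsilon(p)$ be the least dependence needed to reproduce the data $p$ alone. A fully dependent $\Lambda$ can produce any data. Hence $\varepsilon(p)$ is the least $\varepsilon$ such that

$$
p=(1-\varepsilon)\,p_{\rm cl}+\varepsilon\,p', \tag{3}
$$

with $p_{\rm cl}$ classical and $p'$ an arbitrary conditional distribution. This is the analogue of the nonlocal fraction of Ref. [16]. The classical data form a polytope, so $\varepsilon(p)$ is convex and piecewise linear, and in particular continuous.

An *experiment on a state* $\rho$ is specified by POVMs $\{M^x_a\}_a$ and $\{N^a_b\}_b$, and gives

$$
p(a,b|x)=\operatorname{tr}[(M_a^x\otimes N_b^a)\rho],\qquad q(b|a)=\operatorname{tr}[N^a_b\rho_B]. \tag{4}
$$

We also allow classical shared randomness, that is, mixtures of experiments on the same state. When constructing classical models it suffices to treat Eq. (4), because the mixing variable can be included in $\Lambda$.

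We use the following criterion, which is a restatement of Theorem 1 of Song, Guo, Chan and Richardson [17].

**Lemma 1.** *The pair $(p,q)$ is classical if and only if there are jointly distributed variables $G=(G_a)_a$, with $G_a\sim q(\cdot|a)$, such that*

$$
\Pr[G_a\in S_a\text{ for some }a]\ \ge\ \sum_a p(a,S_a|x) \tag{5}
$$

*for every $x$ and all sets of outcomes $S_a$.*

*Proof.* In a classical model, absorb Bob's randomness into $\Lambda$ and let $G_a$ be his response to $a$. Then $B=G_A$ and $G$ is independent of $X$, which gives Eq. (5).

For the converse we use Strassen's theorem [18]: two distributions on finite sets have a coupling supported on a relation if every subset of the first set is at most as probable as its set of neighbours. Relate $(a,b)$ to $g$ when $g_a=b$. For each $x$, Eq. (5) then gives a coupling of $(A,B)\sim p(\cdot,\cdot|x)$ with $G$ in which $B=G_A$. Take $\Lambda=G$ and read $p(a|x,g)$ from this coupling. ∎

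## III. Trading noise for measurement dependence

We consider noise that weakens the correlations of a state and preserves its marginals,

$$
\rho_v=v\rho+(1-v)\,\rho_A\otimes\rho_B,\qquad 0\le v\le1. \tag{6}
$$

When $\rho$ is the maximally entangled state $d^{-1/2}\sum_i|ii\rangle$, the noise is white and $\rho_v$ is the isotropic state.

**Theorem 1.**

*(a) For every $\rho$, every experiment on $\rho_v$ has a model of the form (1) that reproduces both $p$ and $q$ and satisfies*

$$
\varepsilon_{X:\Lambda}\le\max\{0,2v-1\}.
$$

*(b) Let $d=2^n$ and $\gamma_d=3d^{-1/4}$. There is an experiment on the isotropic state, with a uniformly distributed instrument, such that every model reproducing $p$ satisfies*

$$
\varepsilon_{X:\Lambda}\ge2v-1-\gamma_d,\qquad \mathcal M_{X:\Lambda}\ge\tfrac12(2v-1-\gamma_d).
$$

*Consequently, the supremum of the required dependence over all states and experiments is $\max\{0,2v-1\}$, whether or not the do-probabilities have to be reproduced.*

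### A. A classical model for every state

The model draws Bob's potential responses independently, and Alice chooses a treatment after seeing them. Independent sampling followed by selection is familiar from contention resolution [19] and channel coding [20]. We show that at visibility $1/2$ it gives an exact simulation.

*Proof of Theorem 1(a).* Let $p_v$ be the data obtained from $\rho_v$. Neither $q$ nor $\alpha_a=p(a|x)$ depends on $v$, and

$$
p_v(a,b|x)=v\,p_1(a,b|x)+(1-v)\,\alpha_a\,q(b|a),\qquad p_1(a,b|x)\le q(b|a). \tag{7}
$$

The inequality holds because $M^x_a\le\mathbb 1$.

First let $v=1/2$, and take the variables $G_a\sim q(\cdot|a)$ to be independent. Fix $x$ and the sets $S_a$. Put $q_a=q(S_a|a)$ and $\beta_a=p_1(a,S_a|x)$, so that $0\le\beta_a\le\min\{\alpha_a,q_a\}$. Condition (5) becomes

$$
\sum_a\beta_a+\sum_a\alpha_aq_a+2\prod_a(1-q_a)\le2. \tag{8}
$$

For fixed $\alpha$ and $\beta$, the left side is affine in each $q_a\in[\beta_a,1]$. It is therefore enough to check the corners of this box.

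If some $q_a=1$, the product vanishes and each sum is at most $1$.

At the remaining corner, $q_a=\beta_a$ for all $a$. Let $s=\sum_a\beta_a$, and note that $s-\beta_a\le1-\alpha_a$. Bonferroni's inequality gives

$$
2\prod_a(1-\beta_a)\le2-2s+\sum_a\beta_a(s-\beta_a)\le2-s-\sum_a\alpha_a\beta_a,
$$

which is Eq. (8). By Lemma 1, the pair $(p_{1/2},q)$ is classical. The pair $(p_0,q)$ is classical too, so mixing settles all $v\le1/2$.

For $v>1/2$, write

$$
p_v=2(1-v)\,p_{1/2}+(2v-1)\,p_1.
$$

It remains to reproduce $(p_1,q)$ with unrestricted dependence. Given $x$, draw $(A,B)\sim p_1(\cdot,\cdot|x)$ and set $G_A=B$. For each $a\ne A$, draw $G_a$ from

$$
\frac{q(\cdot|a)-p_1(a,\cdot|x)}{1-\alpha_a}.
$$

This is a distribution by Eq. (7), and it is never needed if $\alpha_a=1$. For every $x$, the variable $G_a$ has law $q(\cdot|a)$. Thus $\Lambda=(A,G)$ reproduces $(p_1,q)$. Using this model in a fraction $2v-1$ of the runs completes the proof. ∎

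Only Eq. (7) was used. Part (a) therefore also holds when the common cause is a no-signalling box mixed with the product of its marginals.

### B. Optimality

To prove part (b), we measure the same Pauli observable as part of two different bases. This is the contextuality behind the Mermin–Peres square [21]. We need a quantitative form of it: classically, the two values are almost uncorrelated.

Let $\mathcal P$ be the set of $d^2-1$ nonidentity Pauli strings on $n$ qubits. A *context* $L\subset\mathcal P$ is a maximal commuting set. It has $d-1$ elements and a unique joint eigenbasis.

Suppose one basis vector is chosen in each context, and let $s_L(P)=\pm1$ be its eigenvalue for $P\in L$. Define

$$
f(P)=\mathbb E_{L\ni P}\,s_L(P),\qquad c=\mathbb E_{P}\,f(P)^2,
$$

where all averages are uniform.

**Lemma 2.** *For every choice of basis vectors, $c\le3d^{-1/4}$.*

*Proof.* Since $c\le1$, we may assume $d\ge128$.

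Call Pauli strings independent if no nonempty subproduct is proportional to the identity. Up to signs, the Clifford group acts transitively on commuting independent tuples of a given length. Hence all $P$ lie in equally many contexts. For the same reason, a random context contains a given commuting independent triple with probability

$$
\pi_3=\frac{(d-1)(d-2)(d-4)}{(d^2-1)(d^2/2-2)(d^2/4-4)}\le\frac8{d^3}.
$$

Here the numerator counts such triples in one context, and the denominator counts all of them.

Let $F_L=\sum_{P\in L}f(P)P$. The number $\sum_{P\in L}f(P)s_L(P)$ is an eigenvalue of $F_L$, and its average over $L$ is $(d-1)c$. Write $\tau=\operatorname{tr}/d$. Jensen's inequality gives

$$
(d-1)^4c^4\le\mathbb E_L\operatorname{tr}F_L^4
=d\;\mathbb E_L\sum_{P_1,\dots,P_4\in L}\tau(P_1P_2P_3P_4)\prod_{i=1}^4f(P_i). \tag{9}
$$

A term vanishes unless $P_1P_2P_3P_4=\pm\mathbb 1$. The remaining quadruples are of two kinds.

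- The four strings split into two equal pairs. Such a term lies in $[0,1]$, and a context contains at most $3d^2$ of them.
- The strings $P_1,P_2,P_3$ are independent. Such a quadruple lies in a random context with probability $\pi_3$.

Let $T$ be the sum of the terms over all pairwise commuting quadruples in $\mathcal P$. Since paired terms are nonnegative, the right side of Eq. (9) is at most $3d^3+d\,\pi_3T$.

To bound $T$, let $H_P=\sum_{Q:\,QP=PQ}f(Q)Q$. Then

$$
T=\sum_Pf(P)\,\tau(PH_P^3).
$$

Indeed, expand the cube. The terms in which $P_2$ and $P_3$ anticommute cancel when these two are exchanged. In every other nonzero term, $P$, $P_2$ and $P_3$ commute and $P_4$ is their product up to sign, so all four commute.

We have $\tau(H_P^2)\le d^2c$ and $\|H_P\|^2\le d\,\tau(H_P^2)$. Therefore

$$
|\tau(PH_P^3)|\le\|H_P\|\,\tau(H_P^2)\le d^{7/2}c^{3/2}.
$$

By Cauchy–Schwarz, $\sum_P|f(P)|\le d^2\sqrt c$. Hence $T\le d^{11/2}c^2$, and

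$$
(d-1)^4c^4\le3d^3+8d^{7/2}c^2.
$$

If $c>3d^{-1/4}$, dividing by $d^4c^4$ gives $(1-1/d)^4<\frac1{27}+\frac89=\frac{25}{27}$. This is false for $d\ge128$. ∎

*Proof of Theorem 1(b).* The instrument is $x=(P,L_+,L_-)$. Here $P$ is uniform, and $L_+,L_-$ are independent uniform contexts containing $P$. Treatments are contexts, and the outcome labels a basis vector of the chosen context.

Call a run *successful* if, for some sign $r$, the treatment is $L_r$ and the outcome has $P$-eigenvalue $r$.

In the quantum experiment Alice measures $P^T$, obtains $r$, and outputs $L_r$. Bob measures in the basis of $L_r$. Either basis refines the measurement of $P$, and $\langle P^T\otimes P\rangle=v$. Thus

$$
\Pr[\text{failure}]\le\frac{1-v}2. \tag{10}
$$

Now fix a deterministic response for Bob. If $s_{L_+}(P)=-1$ and $s_{L_-}(P)=+1$, the run fails whichever treatment Alice selects. By Lemma 2, the fraction of such $x$ is

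$$
\mathbb E_P\,\frac{1-f(P)}2\cdot\frac{1+f(P)}2=\frac{1-c}4\ge\frac{1-\gamma_d}4.
$$

In a model of the form (1), let $\phi(x,\lambda)\in[0,1]$ be the probability of this event when Bob's responses are drawn in advance from $p(\cdot|a,\lambda)$. The failure probability is at least $\sum_{x,\lambda}p(x,\lambda)\phi(x,\lambda)$. Moreover, $\sum_xp(x)\phi(x,\lambda)\ge(1-\gamma_d)/4$ for every $\lambda$.

Comparing $p(x,\lambda)$ first with $p(x)\min_{x'}p(\lambda|x')$ and then with $p(x)p(\lambda)$, we obtain two instrumental inequalities valid for imperfect instruments:

$$
\Pr[\text{failure}]\ge(1-\varepsilon_{X:\Lambda})\frac{1-\gamma_d}4,\qquad
\Pr[\text{failure}]\ge\frac{1-\gamma_d}4-\frac{\mathcal M_{X:\Lambda}}2. \tag{11}
$$

Combining Eqs. (10) and (11) proves both claims. ∎

The same measurements behave very differently in a Bell test. Give $P$ to Alice and a context $L\ni P$ to Bob, and correlate their values of $P$. The isotropic state achieves $v$. A local model achieves at most $\mathbb E|f(P)|\le\sqrt3\,d^{-1/8}$. Stronger Bell violations of this kind are known [12,13]. Together with Theorem 1(a), this gives the following.

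**Corollary 1.** *Isotropic states at visibility $1/2$ violate Bell inequalities by factors that are unbounded in the dimension. They violate no instrumental inequality and no classical causal bound, for any POVMs.*

### C. The two-qubit case

A separation from Bell tests already occurs for two qubits. Let $\rho_v$ be the Werner state [22], obtained by taking $\rho$ to be the singlet. With binary projective measurements it is Bell nonlocal for $v\ge0.697$ [23].

**Theorem 2.** *All experiments with a binary outcome $B$ on the Werner state yield classical pairs $(p,q)$ if and only if $v\le1/\sqrt2$. The numbers of instrument values and treatments are arbitrary, and so are Alice's POVMs. For $v\le2/3$, all experiments yield classical pairs, whatever the number of outcomes.*

The following geometric fact reduces condition (5) to a condition on pairs of treatments.

**Lemma 3.** *If the smallest ball containing a finite Euclidean set has radius $R$, then some three points of the set, not necessarily distinct, span a triangle of perimeter at least $4R$.*

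*Proof.* Assume $R>0$, and normalize the ball to be the unit ball about the origin. By minimality, the origin lies in the convex hull of the points on the boundary sphere. Keep only those points.

Let $\mathbf m,\mathbf m'$ realize their largest distance $\delta$. Some point $\mathbf m''$ satisfies $\mathbf m''\cdot(\mathbf m+\mathbf m')\le0$, and so

$$
|\mathbf m''-\mathbf m|^2+|\mathbf m''-\mathbf m'|^2\ge4.
$$

Both distances are at most $\delta$, so their sum is at least $4/\delta$. The perimeter is at least $\delta+4/\delta\ge4$. ∎

*Proof of Theorem 2.* For $v>1/\sqrt2$ the state violates the CHSH inequality. By Ref. [6, Sec. 5], every CHSH violation yields a violation of Bonet's instrumental inequality, with binary $A$ and $B$ and the same state. It remains to construct the classical models.

*Step 1: the quantum side of Eq. (5).* Fix $x$, and write Alice's effects as $M_a^x=t_a(\mathbb 1-\mathbf u_a\cdot\boldsymbol\sigma)$, where

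$$
t_a\ge0,\qquad \sum_at_a=1,\qquad\sum_at_a\mathbf u_a=0,\qquad|\mathbf u_a|\le1.
$$

Suppose for now that each effect $E_a=\sum_{b\in S_a}N^a_b$ is $0$, $\mathbb 1$ or a rank-one projector. If some $E_a=\mathbb 1$, or if all $E_a$ vanish, Eq. (5) is trivial.

Otherwise, $E_a=(\mathbb 1+\mathbf m_a\cdot\boldsymbol\sigma)/2$ for $a$ in a nonempty set $W$, and $E_a=0$ outside $W$. Let the smallest ball containing the unit vectors $\mathbf m_a$ have centre $\mathbf y$ and radius $R$. Since $|\mathbf y|\le1$,

$$
\sum_{a\in W}t_a\mathbf u_a\cdot\mathbf m_a
=\sum_{a\in W}t_a\mathbf u_a\cdot(\mathbf m_a-\mathbf y)-\sum_{a\notin W}t_a\mathbf u_a\cdot\mathbf y
\le R+\sum_{a\notin W}t_a.
$$

Consequently,

$$
\sum_ap(a,S_a|x)=\sum_{a\in W}\frac{t_a}2(1+v\,\mathbf u_a\cdot\mathbf m_a)\le\frac{1+vR}2. \tag{12}
$$

*Step 2: reduction to pairs.* For $a\in W$, let $\xi_a$ be the indicator of $G_a\in S_a$. Suppose that the joint law of these indicators is unchanged when all are flipped, and that

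$$
\Pr[\xi_a\ne\xi_{a'}]\ge\frac v2\,|\mathbf m_a-\mathbf m_{a'}|\qquad\text{for all }a,a'\in W. \tag{13}
$$

Let $D$ be the probability that the indicators are not all equal. By the symmetry, the left side of Eq. (5) equals $(1+D)/2$.

Among three bits that are not all equal, exactly two pairs differ. By Eq. (13), $D$ is therefore at least $v/4$ times the perimeter of any triangle formed from the $\mathbf m_a$. Lemma 3 gives $D\ge vR$. Together with Eq. (12), this proves Eq. (5).

*Step 3: binary outcomes.* A binary qubit POVM is a mixture of a rank-one projective measurement and two constant outputs. By convexity, we may assume that each of Bob's measurements is of one of these types. For a constant output, let $G_a$ be that constant.

For the other treatments, let $\mathbf n_a$ be the measured direction, and label the outcomes by $\pm1$. Toss one global coin.

- With probability $\pi/4$, use Bell's model [24]: set $G_a=\operatorname{sgn}(\mathbf n_a\cdot\boldsymbol\lambda)$ with $\boldsymbol\lambda$ uniform on the sphere.
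- Otherwise, let the $G_a$ be independent fair signs.

This has the correct marginals and the required symmetry. If $a\ne a'$ and $\theta$ is the angle between $\mathbf m_a$ and $\mathbf m_{a'}$, then

$$
\Pr[\xi_a\ne\xi_{a'}]=\frac12+\frac{\theta-\pi/2}4\ \ge\ \frac{\sin(\theta/2)}{\sqrt2}=\frac{|\mathbf m_a-\mathbf m_{a'}|}{2\sqrt2}.
$$

The inequality compares a concave function with its tangent at $\theta=\pi/2$. Thus Eq. (13) holds for $v\le1/\sqrt2$.

*Step 4: arbitrary outcomes.* Draw a uniformly random pure qubit state $|\lambda\rangle$. Given $\lambda$, draw the $G_a$ independently with probabilities $\langle\lambda|N_b^a|\lambda\rangle$. The marginals are correct.

Both sides of Eq. (5) are now affine in each $E_a$. It suffices to check extremal effects, which are those of Step 1. Replacing $|\lambda\rangle$ by the orthogonal state gives the required symmetry. For $a\neq a'$ and $\delta=|\mathbf m_a-\mathbf m_{a'}|$,

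$$
\Pr[\xi_a\ne\xi_{a'}]=\frac12\Big(1-\frac{\mathbf m_a\cdot\mathbf m_{a'}}3\Big)=\frac13+\frac{\delta^2}{12}\ge\frac\delta3.
$$

This is Eq. (13) for $v\le2/3$. ∎

## IV. Quantum violations of causal bounds

A violated instrumental inequality warns the analyst that the classical model is wrong. We now consider data that give no such warning. For two distinguished treatments $0$ and $1$ with binary outcomes, define the signed average causal effect

$$
\mathrm{ACE}_{01}=q(1|1)-q(1|0)\in[-1,1].
$$

With a binary treatment, quantum states violate the classical lower bounds by $3-2\sqrt2$ for a binary instrument [7], and by $\sqrt2-1$ for a ternary one [10]. If further treatments are available, even the weakest nonclassicality can be amplified to the full range of the effect.

**Theorem 3.** *For every bipartite state $\rho$, exactly one of the following holds.*

1. *Every experiment on $\rho$ yields a classical pair $(p,q)$.*
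2. *For every $\eta\in(-1,1]$, some experiment on $\rho$ has true effect $\mathrm{ACE}_{01}=\eta$ and classical data $p$, while every model of $p$ with a perfect instrument has $\mathrm{ACE}_{01}=1$.*

*The same dichotomy holds within the class of experiments with binary outcomes.*

The construction dilutes a nonclassical experiment until a classical model can imitate it. The imitation is possible only if certain auxiliary treatments have the wrong potential outcomes, and these errors are then added up.

*Proof.* The two alternatives exclude each other. Suppose the first fails.

*Step 1: a calibrated violation.* Take an experiment with a nonclassical pair $(p,q)$. As in Ref. [6], add for each $a$ an instrument value at which Alice always outputs $a$. A classical model of the enlarged data would reproduce $q$, so these data have $\varepsilon>0$.

Mix this experiment with one that has constant outputs. By continuity, for every sufficiently large integer $K\ge2$ we obtain an experiment $p^\circ$ on $\rho$ with $\varepsilon(p^\circ)=1/K$. Write

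$$
p^\circ=\Big(1-\frac1K\Big)p_{\rm cl}+\frac1K\,p'. \tag{14}
$$

Choose $K$ large enough that $-1+2/K\le\eta$. Let $m$ be the number of instrument values of $p^\circ$, and fix an integer $\ell\ge1+\max\{K,m\}$.

*Step 2: the new experiment.* Alice and Bob share two further independent variables. The variable $I$ is uniform on $\{1,\dots,\ell\}$. The variable $J$ equals each $j\in\{1,\dots,K\}$ with probability $1/K^2$, and equals $0$ otherwise. Below, $1\le i\le\ell$ and $1\le j\le K$.

There are four types of treatment.

- On $(a,i,j)$, Bob acts as he does on treatment $a$ in $p^\circ$.
- On $r_i$, he outputs $1$ if $I=i$, and $0$ otherwise.
- On $z_j$, he outputs $1$ if $J=j$, and $0$ otherwise.
- On $t\in\{0,1\}$, he outputs $t$ if $J\ne0$. If $J=0$, he outputs $t$ with probability $w$, and $1-t$ otherwise.

The true effect is $1/K+(1-1/K)(2w-1)$. We choose $w\in[0,1]$ to make it equal to $\eta$.

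There are also four types of instrument value.

| Instrument | Alice's treatment | Observed (treatment, outcome) |
|---|---|---|
| $\ast$ | $r_I$ | each $(r_i,1)$ with probability $1/\ell$ |
| $(x,i,j)$ | If $I=i$, run $p^\circ$ on input $x$, obtain $a$, and output $(a,i,j)$. If $I\ne i$, output $z_j$ when $J=j$ and $r_i$ otherwise. | $((a,i,j),b)$ with probability $p^\circ(a,b\vert x)/\ell$; $(z_j,1)$ with probability $(1-1/\ell)/K^2$; otherwise $(r_i,0)$ |
| $\{j,j'\}$, $j\ne j'$ | $z_{j'}$ if $J=j$; $z_j$ if $J=j'$; otherwise one of the two at random | $(z_j,0)$ and $(z_{j'},0)$, each with probability $1/2$ |
| $(j,t)$ | $t$ if $J\ne0$; otherwise $z_j$ | $(t,t)$ with probability $1/K$; otherwise $(z_j,0)$ |

If $p^\circ$ has binary outcomes, so does this experiment.

*Step 3: every classical model has effect $1$.* Take a model with a perfect instrument and absorb all local randomness into $\Lambda$. Let $G$ denote Bob's response function. The first row of the table shows that, almost surely, $G(r_i)=1$ for some $i$.

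Consider the event

$$
\Omega_{ij}=\{G(r_i)=1,\ G(z_j)=0\}.
$$

On this event, the second row forces a treatment of the form $(a,i,j)$ under every instrument value $(x,i,j)$. If $\Omega_{ij}$ has positive probability, conditioning on it therefore gives classical data $p_{ij}$ in the original scenario, with

$$
\Pr[\Omega_{ij}]\,p_{ij}(a,b|x)\le p^\circ(a,b|x)/\ell.
$$

Since $\varepsilon(p^\circ)=1/K$, Eq. (3) implies $\ell\Pr[\Omega_{ij}]\le1-1/K$. Summing over $i$ gives $\Pr[G(z_j)=0]\le1-1/K$.

Each of the $K$ events $\{G(z_j)=1\}$ thus has probability at least $1/K$. The third row makes them pairwise disjoint up to null sets, so one of them occurs almost surely. By the fourth row, $G(z_j)=1$ forces $G(t)=t$ for both values of $t$. Hence $\mathrm{ACE}_{01}=1$.

*Step 4: a classical model exists.* The latent variable consists of four independent parts:

- $I'$, uniform on $\{1,\dots,\ell\}$;
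- $J'$, uniform on $\{1,\dots,K\}$;
- the latent variable of a model of $p_{\rm cl}$;
- a triple $(X',A',B')$, with $X'$ uniform on the $m$ original instrument values and $(A',B')\sim p'(\cdot,\cdot|X')$.

Set $G(r_i)=\mathbf 1[I'=i]$, $G(z_j)=\mathbf 1[J'=j]$ and $G(t)=t$. On treatment $(a,i,j)$, Bob follows $p_{\rm cl}$ if $I'=i$, and outputs $B'$ otherwise.

In the first and third rows, Alice uses the rule in the table with $I',J'$ in place of $I,J$. In the fourth row, she outputs $t$ if $J'=j$, and $z_j$ otherwise. These rules reproduce the three rows.

Under $(x,i,j)$ she acts as follows.

- If $I'=i$ and $J'\ne j$, she follows $p_{\rm cl}$ and outputs the corresponding $(a,i,j)$.
- If $I'\ne i$, $J'\ne j$ and $X'=x$, she outputs $(A',i,j)$ with probability $m/[(\ell-1)(K-1)]$.
- If $I'=i$ and $J'=j$, she outputs $z_j$.
- If $I'\ne i$ and $J'=j$, she outputs $z_j$ with probability $1/K-1/(\ell-1)$.
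- In all remaining cases, she outputs $r_i$.

Both probabilities lie in $[0,1]$ by the choice of $\ell$.

The first two cases contribute $(1-1/K)\,p_{\rm cl}/\ell$ and $p'/(K\ell)$. By Eq. (14), their sum is $p^\circ/\ell$. The next two cases produce $(z_j,1)$ with total probability

$$
\frac1{K\ell}+\frac{\ell-1}{K\ell}\Big(\frac1K-\frac1{\ell-1}\Big)=\frac{1-1/\ell}{K^2}.
$$

In the remaining cases $I'\ne i$, so the observation is $(r_i,0)$. This reproduces the second row. ∎

The error does not require data on the boundary of the classical set. The sharp lower bound on $\mathrm{ACE}_{01}$ is continuous on the classical polytope. Mixing in a small amount of uniformly random outputs therefore gives data in its interior, with a lower bound arbitrarily close to $1$ and a true effect arbitrarily close to $\eta$.

Combining the three theorems locates the points at which classical causal inference breaks down.

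**Corollary 2.** *For $v\le1/2$, classical causal bounds hold in every experiment on every state $\rho_v$. For each $v>1/2$, isotropic states on sufficiently many qubits satisfy alternative 2 of Theorem 3. For two-qubit Werner states with binary outcomes, alternative 1 holds for $v\le1/\sqrt2$, and alternative 2 holds for every larger $v$.*

## V. Discussion

Reference [10] used measurement dependence to assess instrumental tests as witnesses of nonclassicality. For the noise in Eq. (6), Theorem 1 gives the limit over all such tests. Some quantum experiment at visibility $v$ excludes every classical model with dependence at most $\varepsilon$ if and only if $v>(1+\varepsilon)/2$. No-signalling boxes do not enlarge this region.

Bell nonlocality of a common cause is thus not enough to invalidate instrumental inference. On the other hand, when a state can invalidate it, passing every instrumental inequality gives no protection against an error of the largest possible size.

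Several questions remain open.

- For two-qubit Werner states with arbitrary outcomes, we place the threshold only in $[2/3,1/\sqrt2]$.
- For $v>1/2$, we determine the supremum of the required $\mathcal M_{X:\Lambda}$ only within $[v-\frac12,\,4v-2]$.
- Theorem 1(b) uses outcomes with many values. We do not know whether the threshold $1/2$ can be approached with binary outcomes.
- Theorem 1(a) uses the form of the noise in Eq. (6). Other noise models, and experiments on several copies of a noisy state, need a separate analysis.

## References

[1] J. Pearl, *Causality*, 2nd ed. (Cambridge University Press, 2009).

[2] A. Balke and J. Pearl, J. Am. Stat. Assoc. **92**, 1171 (1997).

[3] J. Pearl, *On the testability of causal models with latent and instrumental variables*, UAI (1995), arXiv:1302.4976.

[4] B. Bonet, *Instrumentality tests revisited*, UAI (2001), arXiv:1301.2258.

[5] R. Chaves *et al.*, Nat. Phys. **14**, 291 (2018).

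[6] T. Van Himbeeck, J. B. Brask, S. Pironio, R. Ramanathan, A. B. Sainz and E. Wolfe, Quantum **3**, 186 (2019).

[7] M. Gachechiladze, N. Miklin and R. Chaves, Phys. Rev. Lett. **125**, 230401 (2020).

[8] I. Agresti *et al.*, *Experimental test of quantum causal influences*, arXiv:2108.08926.

[9] Y. Wang and X. Zhang, *A quantum experiment with joint exogeneity violation*, arXiv:2507.22747.

[10] N. Miklin, M. Gachechiladze, G. Moreno and R. Chaves, *Causal inference with imperfect instrumental variables*, arXiv:2111.03029.

[11] M. L. Almeida, S. Pironio, J. Barrett, G. Tóth and A. Acín, Phys. Rev. Lett. **99**, 040403 (2007).

[12] H. Buhrman, O. Regev, G. Scarpa and R. de Wolf, Theory Comput. **8**, 623 (2012).

[13] C. Palazuelos, Phys. Rev. Lett. **109**, 190401 (2012).

[14] C. Vieira, C. de Gois, P. Lauand, L. E. A. Porto, S. Designolle and M. T. Quintino, *Can outcome communication explain Bell nonlocality?*, arXiv:2510.12886.

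[15] S. Nagy and T. Vértesi, *EPR steering inequalities with communication assistance*, arXiv:1603.05080.

[16] A. C. Elitzur, S. Popescu and D. Rohrlich, Phys. Lett. A **162**, 25 (1992).

[17] Y. Song, F. R. Guo, K. C. G. Chan and T. S. Richardson, *The categorical instrumental variable model: characterization, partial identification, and statistical inference*, arXiv:2405.09510.

[18] V. Strassen, Ann. Math. Stat. **36**, 423 (1965).

[19] U. Feige and J. Vondrák, Theory Comput. **6**, 247 (2010).

[20] S. Barman and O. Fawzi, *Algorithmic aspects of optimal channel coding*, arXiv:1508.04095.

[21] N. D. Mermin, Phys. Rev. Lett. **65**, 3373 (1990); A. Peres, Phys. Lett. A **151**, 107 (1990).

[22] R. F. Werner, Phys. Rev. A **40**, 4277 (1989).

[23] P. Diviánszky, E. Bene and T. Vértesi, Phys. Rev. A **96**, 012113 (2017).

[24] J. S. Bell, Physics **1**, 195 (1964).
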